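\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bj}{\mathbf{j}}

\title{Decentralized set-valued state estimation\\ beyond non-deterministic chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralized set-valued estimator replaces a state machine by several machines that read coarser symbols, and intersects their outcomes. If the blocks of a partition of the signal space carry non-deterministic chains, every consistent decomposition of the blocks is known to be exact for all strings. This article identifies the machines with that property. It is sufficient that, for each sequence of blocks, the strings compatible with a state form a pattern. This is a set described by equations $w_t=\omega$ and $w_s=w_t$, with arbitrary constraints admitted within two-symbol blocks. The condition is also necessary if no block has odd prime size, or if every state is initial and can be entered from every block. Necessity can fail otherwise, and a graph criterion is given which covers all cases. For product decompositions of blocks of size other than four, a sharp gap is proved. For instance, if $2^p\geq 8$ symbols are encoded by $p$ binary sensors, then either every encoding is exact or at most a fraction $p/(2^p-1)$ of them is. For finite machines, exactness under all decompositions is PSPACE-complete.
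\end{abstract}

\section{Introduction}

A set-valued estimator returns all states of a system that are compatible with the measured signals. Guarantees of this kind are needed in safety verification and failure detection, but the cost of storing the estimates grows quickly with the number of external symbols. One remedy is to distribute the measurement over several coarse sensors, to run one estimator per sensor, and to intersect the resulting sets \cite{wodes,chains}. The intersection contains the monolithic estimate, and the design problem is to make the two coincide.

Exactness was obtained in \cite{wodes} for I/S/O machines with injective transition functions. The main theorem of Bajcinca, Kouhi, Nenchev and Raisch \cite{chains} extends this to machines whose signal space is partitioned into blocks carrying non-deterministic chains. It states that \emph{every} consistent decomposition of the blocks is then exact, so that the sensors may be chosen freely. Bajcinca and Kouhi \cite{symbolic} reach the same conclusion when a quotient of the machine consists of chains. They also remark that chains are not necessary for this conclusion, without describing the machines for which it holds.

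In this paper, such a description is derived for arbitrary state spaces. It concerns the set of strings that may have led to a given state through a given sequence of blocks. In the results just mentioned, this set has at most one element. We show that it may be any \emph{pattern}, and we prove the converse if no block has odd prime size, or if every state is initial and can be entered from every block (Theorem~\ref{thm:main}). In these cases, exactness of all schemes with two sensors implies exactness of all schemes with any number of sensors. If the blocks factor and none has four symbols, the converse has a quantitative form: once more than an explicit fraction of the product decompositions is exact, all decompositions are exact (Theorem~\ref{thm:gap}). This fraction is optimal.

For fixed sensors, exactness is a synchronous counterpart of language decomposability in supervisory control \cite{rudie}, whose verification is PSPACE-complete \cite{komenda}. Here the sensors range over all possibilities. Apart from the treatment of two-symbol blocks, our patterns are the parameter sets, or combinatorial subspaces, of Ramsey theory \cite{graham}. For a single block, Lemma~\ref{lem:obstruction} can also be extracted from Szendrei's classification of finite idempotent algebras without nontrivial proper subalgebras \cite{szendrei}. We give a direct proof that covers several blocks.

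Section~\ref{sec:prelim} recalls the estimation scheme. Section~\ref{sec:core} introduces patterns, derives the two main statements, and discusses the exceptional role of prime numbers. Section~\ref{sec:appl} turns to $\ell$-complete approximations, to the cost of verification, and to a hybrid example.

Capital letters denote sets. A string of length $n\geq1$ is written $w=w_1\ldots w_n$, and maps defined on symbols act on strings symbolwise. We put $[a]:=\{1,\ldots,a\}$. A \emph{projection} of a set of strings is obtained by deleting some positions. A \emph{section} is obtained by keeping only the strings with prescribed symbols in some positions, and then deleting these positions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{State machines \& state sets}

A state machine $P=(X,W,\Delta,X_0)$ consists of an arbitrary state set $X$, a finite external signal space $W$, a transition relation $\Delta\subseteq X\times W\times X$, and initial states $X_0\subseteq X$. As in \cite{chains}, $P$ is non-blocking, that is, every state has an outgoing transition. A \emph{path} for $w\in W^n$ is a sequence $\xi_0,\ldots,\xi_n$ with $\xi_0\in X_0$ and $(\xi_{t-1},w_t,\xi_t)\in\Delta$ for all $t\in[n]$. The string is \emph{accepted} if it has a path. Its estimate and prediction are
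\begin{align*}
\chi(w)&:=\{\xi_{n-1};\ \xi_0,\ldots,\xi_n \text{ is a path for } w\},\\
\rho(w)&:=\{\xi_{n};\ \xi_0,\ldots,\xi_n \text{ is a path for } w\}.
\end{align*}
We do not require $X_0=X$ unless this is stated. Measurements that start at a time $\tau>0$ are thus included: take for $X_0$ the states reachable in exactly $\tau$ steps.

\subsection{Decompositions \& chains}

Throughout, a partition $W=\Omega_1\cup\ldots\cup\Omega_r$ into nonempty \emph{blocks} is fixed. A \emph{decomposition} $\A$ is a family of aggregation functions $\A_k:W\to V_k$, $k\in[p]$, such that
\begin{itemize}
\item[(C1)] any two distinct symbols are separated by some $\A_k$;
\item[(C2)] symbols of different blocks are separated by every $\A_k$.
\end{itemize}
These are the consistent blockwise decompositions of \cite{chains}. Relabeling the transitions of $P$ by $\A_k$ gives the $k$-th distributed machine, with $\chi_k=\chi\circ\A_k^{-1}$ and $\rho_k=\rho\circ\A_k^{-1}$, where the union over the preimage is taken. The decomposition is \emph{exact} if
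\begin{equation}\label{eq:exact}
\bigcap_{k=1}^p\chi_k(\A_k(w))=\chi(w),\quad
\bigcap_{k=1}^p\rho_k(\A_k(w))=\rho(w)
\end{equation}
for every string $w$. The inclusions $\supseteq$ always hold. As in \cite[Thm.~1]{symbolic}, all strings are considered, so a string that is not accepted must give an empty intersection. Exactness for accepted strings alone is covered by Proposition~\ref{prop:graph}.

The machine is \emph{chain-decomposable} \cite{chains} if, within each block, every state enables at most one symbol and has at most one predecessor. By \cite[Thm.~1]{chains}, all decompositions are then exact.

\section{Exact decentralized computation}
\label{sec:core}

\subsection{History sets}

The \emph{type} of a string $w$ is the sequence $\bj=j_1\ldots j_n$ with $w_t\in\Omega_{j_t}$. Let $\Omega_\bj:=\Omega_{j_1}\times\ldots\times\Omega_{j_n}$, and define the \emph{history sets}
\begin{align*}
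H_\chi(\xi,\bj)&:=\{w\in\Omega_\bj;\ \xi\in\chi(w)\},\\
H_\rho(\xi,\bj)&:=\{w\in\Omega_\bj;\ \xi\in\rho(w)\}.
\end{align*}
If $\Gamma_j(\xi)$ is the set of symbols of $\Omega_j$ enabled at $\xi$, then
\begin{equation}\label{eq:chirho}
H_\chi(\xi,\bj j)=H_\rho(\xi,\bj)\times\Gamma_j(\xi).
\end{equation}
For empty $\bj$, the set $H_\rho(\xi,\bj)$ consists of the empty string if $\xi\in X_0$, and is empty otherwise.

Call $L\subseteq\Omega_\bj$ \emph{$\A$-closed} if it contains every $w\in\Omega_\bj$ which satisfies $\A_k(w)\in\A_k(L)$ for all $k$. By (C2), a string $w$ of type $\bj$ has $\xi\in\rho_k(\A_k(w))$ if and only if $\A_k(w)\in\A_k(H_\rho(\xi,\bj))$. The same holds for $\chi$, which gives the following reformulation.

\begin{proposition}\label{prop:closed}
A decomposition $\A$ is exact if and only if all history sets are $\A$-closed.
\end{proposition}

It is immediate that sections and Cartesian products of $\A$-closed sets are $\A$-closed. So is the set obtained by \emph{identifying} two positions $s,t$, that is, by keeping the strings with $w_s=w_t$ and deleting position $t$. We call $L$ \emph{2-closed} if it is $\A$-closed for every decomposition with $p=2$.

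\begin{lemma}\label{lem:basic}
Let $L\subseteq\Omega_\bj$ be nonempty and 2-closed.

(a) Let $w',w''\in L$ differ from $w\in\Omega_\bj$ only in position $s$ and only in position $t$, respectively. If $\{w_s,w'_s\}\neq\{w_t,w''_t\}$, then $w\in L$. In particular, a section of $L$ with one remaining position has at most one element or is a whole block.

(b) $L$ is the product of its projections $L_i$ onto the positions $\{t;\ j_t=i\}$, and each $L_i$ is 2-closed.
\end{lemma}

\begin{proof}
(a) Let $\A_1$ merge only $w_s$ with $w'_s$, and let $\A_2$ merge only $w_t$ with $w''_t$. Since the pairs differ, this is a decomposition. It satisfies $\A_1(w)=\A_1(w')$ and $\A_2(w)=\A_2(w'')$. The last assertion is the case $s=t$.

(b) Let $\A_1$ be injective on $\Omega_i$ and constant on each other block. Let $\A_2$ be constant on $\Omega_i$ and injective elsewhere. Closedness shows that the $\Omega_i$-part of a member of $L$ may be replaced by that of any other member. Hence $L$ is the stated product, and each $L_i$ is a section of $L$.
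\end{proof}

\subsection{Patterns}

\begin{definition}\label{def:pattern}
A set $L\subseteq\Omega_\bj$ is a \emph{pattern} if it is empty or is the solution set of a system of constraints of the following kinds:
\begin{itemize}
\item[(i)] $w_t=\omega$, where $\omega\in\Omega_{j_t}$;
\item[(ii)] $w_s=w_t$, where $s\neq t$ and $j_s=j_t$;
\item[(iii)] any condition on the positions $\{t;\ j_t=i\}$ of a single block with $|\Omega_i|=2$.
\end{itemize}
The machine $P$ is \emph{pattern-decomposable} if all its history sets are patterns.
\end{definition}

Without two-symbol blocks, a nonempty pattern arises from a word such as $x\,\omega\,y\,x\,\omega'$ by letting each variable $x,y$ run through a block.

A violated constraint is always noticed by a single sensor. Indeed, if $w$ violates (i), choose $\A_k$ separating $w_t$ from $\omega$. If it violates (ii), choose $\A_k$ separating $w_s$ from $w_t$. If it violates (iii), choose $\A_k$ separating the two symbols of $\Omega_i$. In each case, every $w'$ with $\A_k(w')=\A_k(w)$ violates the same constraint. This proves the next statement.

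\begin{proposition}\label{prop:suff}
A pattern is $\A$-closed for every decomposition $\A$.
\end{proposition}

In a chain-decomposable machine, a path is determined backwards by its last state and its type, and $|\Gamma_j(\xi)|\leq1$. All history sets thus have at most one element. The same is true if a quotient of $P$ is chain-decomposable, because paths of $P$ map to paths of the quotient. Hence \cite[Thm.~1]{chains} and \cite[Thms.~1, 2]{symbolic} belong to the special case of patterns without variables.

\emph{Example 1:} Let $r=1$, and consider a source that repeatedly selects an arbitrary symbol and holds it for two steps. Here $X_0=X=W\times\{1,2\}$, with transitions $((\omega,1),\omega,(\omega,2))$ and $((\omega,2),\omega',(\omega',1))$ for all $\omega,\omega'$. The sets $H_\rho$ of $(\omega,1)$ and $(\omega,2)$ are described by the suffixes of
\[
\ldots x_2x_2\,x_1x_1\,\omega\quad\text{and}\quad\ldots x_2x_2\,x_1x_1\,\omega\omega .
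\]
By \eqref{eq:chirho}, the machine is pattern-decomposable, so $\lceil\log_2|W|\rceil$ binary sensors are exact. On the other hand, $(\omega,2)$ enables all symbols. A chain of $P$, or of any quotient of $P$, therefore has only one symbol, and the rules of \cite{chains,symbolic} permit no aggregation.~$\blacksquare$

\subsection{Product decompositions}
\label{sec:product}

We approach the converse of Proposition~\ref{prop:suff} through decompositions without redundancy. In this subsection, let $p\geq2$, and suppose that every block is a singleton or has a given factorization
\begin{equation}\label{eq:shape}
|\Omega_j|=a_{j1}\cdots a_{jp},\qquad a_{jk}\geq2 .
\end{equation}
At least one block is assumed to be of the second kind. For singletons put $a_{jk}=1$. A \emph{product decomposition} of this shape is a family of bijections $\pi_j:\Omega_j\to[a_{j1}]\times\ldots\times[a_{jp}]$, with $\A_k(\omega):=(j,\pi_j(\omega)_k)$ for $\omega\in\Omega_j$. For the blocks in \eqref{eq:shape}, define
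\begin{equation}\label{eq:kappa}
\kappa_j:=\frac{\sum_{k=1}^p(a_{jk}-1)}{|\Omega_j|-1}<1,\qquad \kappa:=\max_j\kappa_j .
\end{equation}

Given a product decomposition and strings $u^1,\ldots,u^p$ of the same type, there is exactly one string $w$ with $\A_k(w)=\A_k(u^k)$ for all $k$. We call it their \emph{mixture}. A set is $\A$-closed if and only if it contains all mixtures of its members. Since mixtures are formed symbolwise, projections of $\A$-closed sets are now $\A$-closed as well.

By an \emph{obstruction} we mean one of the following sets:
\begin{itemize}
\item[(O1)] a set $S\subseteq\Omega_j$ with $2\leq|S|<|\Omega_j|$;
\item[(O2)] the graph of a bijection $\sigma:\Omega_i\to\Omega_j$ which is not an identity map, where $|\Omega_j|>1$ and possibly $i=j$.
\end{itemize}

\begin{lemma}\label{lem:obstruction}
Let $\F$ be a nonempty family of product decompositions, and call a set closed if it is $\A$-closed for all $\A\in\F$. If no obstruction is closed, then every closed set is a pattern.
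\end{lemma}

\begin{proof}
First let $N\subseteq\Omega\times\Omega'$ be closed and project onto both factors, which are blocks with more than one symbol. We claim that $N=\Omega\times\Omega'$, or that $\Omega=\Omega'$ and $N$ is the diagonal.

As (O1) is excluded, every section of $N$ with one position is a singleton or a whole block. If all of them are singletons, $N$ is the graph of a bijection, and hence the diagonal. Otherwise we may assume $\{\alpha\}\times\Omega'\subseteq N$. Choose $(\alpha',\gamma)\in N$ with $\alpha'\neq\alpha$. The section at $\gamma$ has two elements, so $\Omega\times\{\gamma\}\subseteq N$. Fix $\A\in\F$, and choose $\beta\in\Omega$ and $\delta\in\Omega'$ with $\A_2(\beta)\neq\A_2(\alpha)$ and $\A_1(\delta)\neq\A_1(\gamma)$. The mixture of $u^1=(\alpha,\delta)$ and $u^2=\ldots=u^p=(\beta,\gamma)$ is a point $(\alpha'',\gamma'')\in N$ with $\alpha''\neq\alpha$ and $\gamma''\neq\gamma$. Since also $(\alpha'',\gamma)\in N$, we get $\{\alpha''\}\times\Omega'\subseteq N$. Every set $\Omega\times\{y\}$ now meets $N$ twice and so lies in $N$. This proves the claim.

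Now let $L\subseteq\Omega_\bj$ be nonempty and closed. We use induction on the length $n$. For $n=1$, the exclusion of (O1) suffices. Let $n\geq2$. If a constraint (i) or (ii) holds throughout $L$, delete its position $t$, apply the induction hypothesis, and add the constraint again.

Suppose that no such constraint holds. Then no singleton block occurs in $\bj$. Each projection that omits one position is a pattern without constraints, and is therefore the full product of its blocks. Consequently, every section with two remaining positions projects onto both factors, and is full or diagonal by the claim. For $n=2$ the diagonal is excluded, so $L=\Omega_\bj$.

Let $n\geq3$ and assume $L\neq\Omega_\bj$. Then some section in positions $1,2$ is diagonal, that is, for some $z=z_3\ldots z_n$,
\begin{equation}\label{eq:diag}
xyz\in L\ \Leftrightarrow\ x=y .
\end{equation}
Fix $y\in\Omega_{j_2}$ with $y\neq z_3$. Consider the section in positions $1,3$ given by $w_2=y$ and $w_t=z_t$ for $t\geq4$. It contains $(y,z_3)$, so it is not diagonal, and hence it is full. Thus $xyz\in L$ for all $x$, contradicting \eqref{eq:diag}.
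\end{proof}

\begin{lemma}\label{lem:count}
Choose the bijections $\pi_j$ independently and uniformly. A set (O1) is $\A$-closed with probability at most $\kappa_j$, with equality if $|S|=2$. If $|\Omega_j|\neq4$, a set (O2) is $\A$-closed with probability at most $\kappa_j$.
\end{lemma}

\begin{proof}
Write $m=|\Omega_j|$, $a_k=a_{jk}$ and $d=\sum_k(a_k-1)$, so that $\kappa_j=d/(m-1)$. A \emph{$k$-line} is a maximal set of grid points, or of the corresponding symbols of a block, that differ only in coordinate $k$.

(O1) The set $S$ is $\A$-closed if and only if $\pi_j(S)$ is a \emph{box}, that is, a product of subsets of the $[a_k]$. Put $s=|S|$, fix $x\in S$, and condition on $T=\pi_j(S\setminus\{x\})$. Then $\pi_j(x)$ is uniform on the other $m-s+1$ points. If $s=2$, exactly $d$ of them complete $T$ to a box.

Let $s\geq3$. We use the following observation: if one point is deleted from a box that is not contained in a line, this box is still the smallest one containing the remaining points. Hence, if $T$ lies on a $k$-line, a completing point must lie on the same line. The conditional probability is then at most
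\[
\frac{a_k-s+1}{m-s+1}\leq\frac{a_k-1}{m-1}\leq\kappa_j .
\]
If $T$ lies on no line, the observation leaves at most one completing point. If there is one, the resulting box is proper, so it misses at least $m/a$ points, where $a=\max_k a_k\leq d$. The conditional probability is then $1/(m-s+1)\leq a/m\leq\kappa_j$.

(O2) Suppose that the graph of $\sigma$ is $\A$-closed, and let $\A_k(x)=\A_k(x')$. Mix $u^k=(x',\sigma x')$ with $u^l=(x,\sigma x)$, $l\neq k$. The first symbol of the mixture is $x$, so the second is $\sigma x$. Therefore $\A_k(\sigma x)=\A_k(\sigma x')$. The same argument applies to $\sigma^{-1}$. It follows that $\sigma$ maps $k$-lines onto $k$-lines, for every $k$.

Fix $k$ such that $b:=a_k$ is minimal. The $k$-lines form a uniformly random partition of $\Omega_j$ into classes of size $b$. Two given symbols share a class with probability $(b-1)/(m-1)$. If $i\neq j$, condition on $\pi_i$ and take two symbols on a $k$-line of $\Omega_i$. Their images must share a class, and the bound follows.

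Let $i=j$. Since $m\neq4$, we have $m/b\geq3$, and so $d\geq b+1$. Choose $x$ with $y:=\sigma x\neq x$, and condition on the class $\Lambda$ of $x$. If $y\notin\Lambda$, the class of $y$ is uniform among
$\binom{m-b-1}{b-1}\geq m-b-1$
sets, and it has to equal $\sigma(\Lambda)$. The total probability is thus at most
\[
\frac{b-1}{m-1}+\frac{m-b}{(m-1)(m-b-1)}\leq\frac{b+1}{m-1}\leq\kappa_j .\qedhere
\]
\end{proof}

Consider a set $L$ which is not a pattern, and let $\F$ consist of all product decompositions for which $L$ is closed. If $\F$ is nonempty, Lemma~\ref{lem:obstruction} provides a single obstruction that is closed for all members of $\F$. Lemma~\ref{lem:count} then bounds the size of $\F$, independently of the length of the strings.

\begin{proposition}\label{prop:gap}
Assume the shape \eqref{eq:shape}, with no block of size four. A set that is not a pattern is $\A$-closed for at most a fraction $\kappa$ of the product decompositions $\A$.
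\end{proposition}

\subsection{Necessity of patterns}

We return to arbitrary block sizes. Two further lemmas are needed, each for a single block $\Omega$.

\begin{lemma}\label{lem:composite}
If $|\Omega|$ is composite, every 2-closed set $L\subseteq\Omega^n$ is a pattern.
\end{lemma}

\begin{proof}
Every decomposition of $\Omega$ extends to $W$ by leaving the other symbols unchanged, so we may take $W=\Omega$. For $|\Omega|\neq4$, apply Proposition~\ref{prop:gap} with $p=2$ and use $\kappa<1$.

For $|\Omega|=4$, identify the symbols with the pairs $(x,y)\in\mathbb{F}_2^2$. A string is then a pair $(u,v)$ of vectors in $\mathbb{F}_2^n$, and vectors are multiplied componentwise. Let $L\neq\emptyset$. The decomposition $\A_1=x$, $\A_2=y$ shows that $L=R\times S$ with $R,S\subseteq\mathbb{F}_2^n$. The decomposition $\A_1=x$, $\A_2=x+y$ gives $S+R+R\subseteq S$, and by symmetry $R+S+S\subseteq R$. Hence $C:=R+R=S+S$ is a linear subspace, and $R$ and $S$ are cosets of $C$.

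Next use $\A_1=(x,xy)$ and $\A_2=(x,(1+x)y)$. For $u\in R$ and $v,v'\in S$, the string $(u,\,v'+u(v+v'))$ has the $\A_1$-image of $(u,v)$ and the $\A_2$-image of $(u,v')$. It therefore lies in $L$, which means $uC\subseteq C$. By symmetry and linearity, $zC\subseteq C$ for all $z\in R\cup S\cup C$.

Let $c_1,\ldots,c_d$ be the nonzero vectors of $C$ with inclusion-minimal support. Then $zc_i\in\{0,c_i\}$, so each such $z$ is constant on the support of each $c_i$. In particular, these supports are disjoint. The $c_i$ span $C$: after subtracting from $c\in C$ those $c_i$ whose supports it contains, no minimal support is left, so the remainder is zero. Thus $L$ consists of all strings that are constant on each support and agree with a fixed string elsewhere. This is a pattern.
\end{proof}

\begin{lemma}\label{lem:suffix}
Let $|\Omega|\geq3$ and $L\subseteq\Omega^n$. If the projection of $L$ onto its last $n'$ positions is 2-closed for every $n'\in[n]$, then $L$ is a pattern.
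\end{lemma}

\begin{proof}
Let $L\neq\emptyset$. We use induction on $n$, where $n=1$ is covered by Lemma~\ref{lem:basic}(a). For $n>1$, the projection onto the last $n-1$ positions is a pattern, say with $d$ variables. Take sections at its constant positions, and identify the positions of each variable. This yields a 2-closed set $M\subseteq\Omega\times\Omega^d$, and it suffices to show that $M$ is a pattern. For every $z\in\Omega^d$, the set $\phi(z):=\{x;\ (x,z)\in M\}$ is nonempty, and hence a singleton or $\Omega$. This settles $d=0$.

Restrict $\phi$ to a line, that is, vary one coordinate $y$ of $z$, and write $\phi(y)$. Suppose that $\phi(\gamma)=\Omega$, and let $y\neq\gamma$ and $\alpha\in\phi(y)$. Since $|\Omega|\geq3$, there is $x\neq\alpha$ with $\{x,\alpha\}\neq\{y,\gamma\}$. Lemma~\ref{lem:basic}(a), applied to $(\alpha,y)$ and $(x,\gamma)$, gives $x\in\phi(y)$. Hence $\phi(y)=\Omega$. Moving along lines, we conclude that $M=\Omega^{d+1}$ or that $\phi$ is single-valued. Assume the latter.

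If $\phi$ is not injective on a line, it is constant there by Lemma~\ref{lem:basic}(a). If it is injective, it is the identity. Otherwise take $y\neq\phi(y)$ and $x\notin\{y,\phi(y)\}$. The pairs $\{x,\phi(y)\}$ and $\{y,\phi^{-1}(x)\}$ differ, so the points $(\phi(y),y)$ and $(x,\phi^{-1}(x))$ force $x=\phi(y)$, a contradiction.

If $\phi$ is constant on all lines, it is constant, and $M$ is a pattern. Otherwise $\phi(z)=z_i$ on some line in direction $i$. Let $k\neq i$, and let $\gamma$ be the $k$-th coordinate of this line. At each of its points with $z_i\neq\gamma$ we have $\phi(z)\neq z_k$, so $\phi$ is constant on the line in direction $k$ through that point. On any parallel line obtained by changing $\gamma$, the function $\phi$ thus takes at least $|\Omega|-1\geq2$ values, and is again the identity. Repeating this step gives $\phi(z)=z_i$ for all $z$, so $M$ is a pattern.
\end{proof}

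Suppose now that all decompositions with $p=2$ are exact, and let $L$ be a nonempty history set. By Proposition~\ref{prop:closed} and Lemma~\ref{lem:basic}(b), $L$ is a product of 2-closed factors $L_i$, and it is a pattern if all factors are. For $|\Omega_i|\leq2$ there is nothing to prove. For composite $|\Omega_i|$, Lemma~\ref{lem:composite} applies. Only blocks of odd prime size remain.

To treat these, assume that $X_0=X$ and that every state has an incoming transition in every block. Then a path can be shortened at its beginning, and it can be extended backwards with any prescribed type. Each projection of $L$ onto a suffix is therefore itself a history set, whose factors are 2-closed by Lemma~\ref{lem:basic}(b). These factors include all suffix projections of $L_i$, so Lemma~\ref{lem:suffix} applies. Together with Propositions~\ref{prop:closed} and~\ref{prop:suff}, we have proved the main result.

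\begin{theorem}\label{thm:main}
For a non-blocking machine $P$ and a partition of its finite signal space, consider the statements:
\begin{itemize}
\item[(a)] $P$ is pattern-decomposable;
\item[(b)] every decomposition, with any $p$, is exact;
\item[(c)] every decomposition with $p=2$ is exact.
\end{itemize}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c). The three statements are equivalent if at least one of the following holds:
\begin{itemize}
\item[(H1)] no block has odd prime size;
\item[(H2)] $X_0=X$, and every state has an incoming transition in every block.
\end{itemize}
\end{theorem}

Propositions~\ref{prop:closed} and~\ref{prop:gap} show that, for the shapes considered there, much less than (c) already forces (a). The constant $\kappa$ cannot be lowered. To see this, take distinct $\alpha,\beta$ in a block with $\kappa_j=\kappa$, and let $X_0=X=\{f,g\}$. Let every symbol lead from $f$ to both states, and let $\alpha$ and $\beta$ lead from $g$ to $f$. The history sets are empty, full, or of the form $\Omega_\bj\times\{\alpha,\beta\}$. A decomposition is thus exact if and only if $\{\alpha,\beta\}$ is closed, and Lemma~\ref{lem:count} gives the fraction $\kappa$. We arrive at the second main statement.

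\begin{theorem}\label{thm:gap}
Fix a shape as in Section~\ref{sec:product}, with no block of size four. For every machine $P$, exactly one of the following holds:
\begin{itemize}
\item $P$ is pattern-decomposable, and all decompositions, of any shape and with any number of sensors, are exact;
\item at most a fraction $\kappa$ of the product decompositions of the given shape is exact, with $\kappa$ as in \eqref{eq:kappa}.
\end{itemize}
For every such shape, the fraction $\kappa$ is attained by a machine with two states.
\end{theorem}

For two sensors with $a\geq3$ values per block, $\kappa=2/(a+1)$. For $p\geq3$ sensors with two values per block, $\kappa=p/(2^p-1)$.

Size four has to be excluded from Theorem~\ref{thm:gap}. On a single block of four symbols, an involution $\sigma$ without fixed points preserves each partition into two pairs. Its graph is therefore closed for all product decompositions, although it is not a pattern. Take the machine with $X_0=X$ and transitions $(f,x,f)$, $(f,x,g_x)$, $(g_x,\sigma x,z)$ and $(z,x,f)$ for all $x\in W$. Its history sets are products of singletons, copies of $W$, and this graph, which occurs at $z$.

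For input/output systems, one often uses the same output sensors for all inputs, as in \cite[Cor.~1]{chains}. Take the blocks $\{\mu\}\times Y$, so that types are input strings, and regard the history sets as subsets of $Y^n$. Such a scheme is exact if and only if these \emph{output histories} are closed for the given decomposition of the single block $Y$. Propositions~\ref{prop:suff} and~\ref{prop:gap} and Lemma~\ref{lem:composite} yield the following.

\begin{corollary}[I/S/-]\label{cor:io}
Let $W=U\times Y$ with $|Y|$ composite. All consistent schemes with $V_k=U\times\A_k(Y)$ are exact if and only if every nonempty output history is the solution set of equations $y_t=\nu$ and $y_s=y_t$. If this condition fails and $|Y|\neq4$, then at most a fraction $\kappa$ of the product decompositions of $Y$ with a given shape is exact.
\end{corollary}

\subsection{Blocks of prime size}

The alternative (H1) or (H2) cannot be dropped from Theorem~\ref{thm:main}, even if all states are initial and have predecessors.

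\emph{Example 2:} Take any partition with $r\geq2$ that has a block $\Omega$ of odd prime size $m$. Let $n=m^2$, and choose $u,v\in\Omega^n$ such that $(u_t,v_t)$ runs through $\Omega\times\Omega$. The set $\{u,v\}$ is not a pattern, because its size is not a power of $m$.

Yet it is closed for every decomposition. Indeed, let $\A_k(w)\in\{\A_k(u),\A_k(v)\}$ for all $k$. Combine the functions with $\A_k(w)=\A_k(u)$ into one map $B_1$, and the others into $B_2$, an empty combination being constant. Then $(B_1,B_2)$ is injective on $\Omega$ and sends $w_t$ to $(B_1(u_t),B_2(v_t))$. It is thus a bijection onto $B_1(\Omega)\times B_2(\Omega)$. Since $m$ is prime, $B_1$ or $B_2$ is injective on $\Omega$, so $w=u$ or $w=v$.

To realize this set, connect a state $g$ to a state $z$ by two branches that spell $u$ and $v$. Connect a further state $g'$ to $z$ by a branch of $n-1$ steps, each carrying all symbols of $\Omega$. The inner states of the branches are distinct. Add loops at $g$ and $g'$ with a symbol $\#\notin\Omega$, and a state $f$ that is entered from every state, itself included, by every symbol. Let $X_0=X$. Each nonempty history set is a product of singletons, blocks, and possibly $\{u,v\}$. The set $\{u,v\}$ itself occurs at $z$. Thus (b) holds and (a) fails.~$\blacksquare$

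A less explicit criterion is valid without any assumption. For strings $w,w'$ of the same type, let $G(w,w')$ be the graph on $W$ with the edges $\{w_t,w'_t\}$.

\begin{proposition}\label{prop:graph}
Let $w$ have type $\bj$, let $\xi\notin\rho(w)$, and put $H=H_\rho(\xi,\bj)$. Then $\xi\notin\bigcap_k\rho_k(\A_k(w))$ for every decomposition if and only if $H$ is empty or there are two distinct symbols which are connected in $G(w,w')$ for every $w'\in H$. The same holds for $\chi$.
\end{proposition}

\begin{proof}
The case $H=\emptyset$ is clear. If such symbols exist, choose $\A_k$ separating them. An equality $\A_k(w)=\A_k(w')$ would make $\A_k$ constant on the components of $G(w,w')$. Hence $\A_k(w)\notin\A_k(H)$, and machine $k$ excludes $\xi$.

If no such symbols exist, introduce for each $w'\in H$ an aggregation function that maps a symbol to its component in $G(w,w')$. These finitely many functions satisfy (C1) and (C2). Each of them confuses $w$ with a member of $H$, so $\xi$ lies in the intersection.
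\end{proof}

As it treats each string separately, Proposition~\ref{prop:graph} also characterizes exactness of all decompositions on the accepted strings alone. For this weaker requirement, patterns remain sufficient, but we do not claim that they are necessary.

\section{$\ell$-Complete approximation and verification}
\label{sec:appl}

\subsection{Windows of finite length}

An estimator based on $\ell$-complete approximation \cite{moor,chains} stores state sets for strings of length at most $\ell$. Only these strings matter in \eqref{eq:exact}, and large primes then cause no exception.

\begin{proposition}\label{prop:window}
Suppose that every block of odd prime size has more than $2\ell$ symbols. Then statements (a)--(c) of Theorem~\ref{thm:main}, each restricted to strings of length at most $\ell$, are equivalent.
\end{proposition}

\begin{proof}
The derivation under (H1) treats one history set at a time. It remains to consider a nonempty 2-closed set $L\subseteq\Omega^n$, where $m=|\Omega|>2n$ is an odd prime. If $m=3$, then $n=1$, and Lemma~\ref{lem:basic}(a) applies. Let $m\geq5$.

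For $\gamma\in\Omega$, the set $L_\gamma:=L\cap(\Omega\setminus\{\gamma\})^n$ is 2-closed over $\Omega\setminus\{\gamma\}$, as one sees by giving $\gamma$ its own label in both sensors. Since $m-1$ is composite, $L_\gamma$ is a pattern over this alphabet. Let $E_\gamma$ be the set of all equations (i), (ii) valid on it.

If some $u\in L$ omits both $\gamma$ and $\gamma'\neq\gamma$, then $L_\gamma\cap L_{\gamma'}$ arises from either pattern by restricting its variables to $m-2\geq2$ symbols. This creates no new equations, so $E_\gamma=E_{\gamma'}$. Each $u\in L$ thus determines a system $E(u):=E_\gamma$, where $\gamma$ is any symbol omitted by $u$. Any two strings of length $n$ omit a common symbol. Hence $E(u)=E$ is independent of $u$, and $L$ satisfies $E$. Conversely, a solution $w$ of $E$ and a string $u\in L$ omit a common $\gamma$, whence $w\in L_\gamma\subseteq L$.
\end{proof}

\subsection{Space/time complexity of verification}

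The chain condition can be read off the transition relation. A comparable test for statement (b) exists if no symbol can be preceded by all symbols of a nontrivial block, as happens when a finely quantized signal varies slowly:
\begin{itemize}
\item[(R)] for every $\omega\in W$ and every block with $|\Omega_j|>1$, there is $\alpha\in\Omega_j$ such that $\alpha\omega$ is not accepted.
\end{itemize}
Following the squaring construction for transducers \cite{beal}, let $\sim$ be the smallest reflexive relation on $X$ such that
\begin{equation}\label{eq:square}
\xi\sim\xi',\quad(\eta,\omega,\xi),(\eta',\omega',\xi')\in\Delta,\quad\omega,\omega'\in\Omega_j
\end{equation}
implies $\eta\sim\eta'$, for every $j$.

\begin{proposition}\label{prop:local}
Assume $X_0=X$ and (R), with arbitrary block sizes. Then (a)--(c) are equivalent. They hold if and only if \eqref{eq:square} always implies $\omega=\omega'$, and each $\Gamma_j(\xi)$ has at most one element or equals $\Omega_j$. For finite $X$, this can be checked in time $O(|W|+|\Delta|^2)$.
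\end{proposition}

\begin{proof}
Two states are related by $\sim$ if and only if transition sequences of the same type, possibly empty, lead from them to a common state. The first condition therefore says that all sets $H_\rho$ have at most one element. Together with the second condition and \eqref{eq:chirho}, this gives (a).

Conversely, assume (c). Lemma~\ref{lem:basic}(a), applied to $H_\chi(\xi,j)=\Gamma_j(\xi)$, gives the second condition. Suppose that some $H_\rho(\xi,j\bj)$ has at least two elements, and choose $j\bj$ of minimal length. Deleting the first symbol maps this set into $H_\rho(\xi,\bj)$, which consists of a single, possibly empty, string $u$. By Lemma~\ref{lem:basic}(a), $H_\rho(\xi,j\bj)=\Omega_j\times\{u\}$. Let $\omega$ be the first symbol of $u$, or a symbol enabled at $\xi$ if $u$ is empty. Then $\alpha\omega$ is accepted for all $\alpha\in\Omega_j$, contrary to (R).

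A backward search from the diagonal computes $\sim$ and inspects each pair of transitions at most once.
\end{proof}

Without (R), no polynomial-time test exists unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{proposition}\label{prop:pspace}
Given a finite machine and a partition, deciding whether all decompositions are exact is PSPACE-complete. Hardness holds already for $|W|=7$, $X_0=X$, and machines that accept every string.
\end{proposition}

\begin{proof}
Every decomposition contains at most $|W|$ functions that still satisfy (C1), and discarding the others only enlarges the intersections. To detect inexactness, guess such functions. Then guess a string symbol by symbol while updating the sets in \eqref{eq:exact}. This needs polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{savitch}.

It is PSPACE-complete to decide whether a non-deterministic automaton $N$ accepts all of $\{0,1\}^*$ \cite{stockmeyer}. Let $N$ have initial state $q_0$ and final states $F$. Use the blocks $\{0\}$, $\{1\}$, $\{\#\}$ and $\Omega=\{\alpha,\beta,\gamma,\delta\}$. Add to $N$ four states $g,e,z,f$ and the following transitions:
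\begin{itemize}
\item $(g,\#,q_0)$, $(g,\#,e)$, $(e,0,e)$ and $(e,1,e)$;
\item $(e,\alpha,z)$, $(e,\beta,z)$, and $(q,\omega,z)$ for $q\in F$, $\omega\in\Omega$;
\item $(\xi,\omega,f)$ for all states $\xi$ and all $\omega\in W$.
\end{itemize}
Let $X_0=X$. For states other than $z$, the sets $H_\rho$ are full or have at most one element. The nonempty sets $H_\rho$ of $z$ have the form $\{u\}\times S_u$, with $u\in\{0,1,\#\}^*$. Here $S_u=\Omega$ if $u$ can lead to $F$, and $S_u=\{\alpha,\beta\}$ if $u$ can lead to $e$ but not to $F$. The strings leading to $e$ are $v$ and $\#v$ with $v\in\{0,1\}^*$.

If $N$ accepts every $v$, the second case never occurs, and the machine is pattern-decomposable by \eqref{eq:chirho}. If $N$ rejects $v$, then $S_{\#v}=\{\alpha,\beta\}$, and some decomposition is inexact by Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Numerical example}

Consider the two-tank plant of \cite{chains},
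\[
x(t+1)=Ax(t)+u(t),\qquad A=\begin{bmatrix}0.4&0.25\\0.25&0.4\end{bmatrix},
\]
with $u(t)\in\{1,7,14\}^2$. We take $x\in\mathbb{R}^2$ and quantize each level at the thresholds $10$ and $20$. Thus $|U|=|Y|=9$ and $|W|=81$.

Suppose that the measurement may suffer one burst of $D\geq1$ arbitrary readings, starting at an unknown time. This is modeled by a counter $c\in\mathbb{N}_0$. From $c=0$ it moves to $0$ or $1$, and from $c\geq1$ it moves to $c+1$. The reading is arbitrary for $1\leq c\leq D$ and correct otherwise. Let $X_0=X=\mathbb{R}^2\times\mathbb{N}_0$. A state inside the burst enables all of $W$. As in Example~1, the results of \cite{chains,symbolic} then require $|V_k|=81$.

Since $A$ is invertible, the final state and the inputs determine the past of $(x,c)$. Each past reading is therefore either fixed or free, and all output histories are patterns. By Corollary~\ref{cor:io}, every consistent choice of output sensors recovers the exact joint estimate of the levels and the counter. Two three-valued sensors give $|V_1|=|V_2|=27$. For $D\geq\ell$, all strings of length at most $\ell$ are accepted. The number of strings to be stored then drops from $6642$ to $1512$ for $\ell=2$, and from $538083$ to $40878$ for $\ell=3$.

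Now add to the dynamics a disturbance $d(t)$ with $\|d(t)\|_\infty\leq\varepsilon$, where $0<\varepsilon<3/4$. Put $\bar x=[10,15]^T$. Under the input $u$, the predecessors of $(A\bar x+u,0)$ have $c=0$, and their levels fill a neighborhood of $\bar x$. Since $\|A^{-1}\|_\infty=20/3$, these levels lie at distance less than $5$ from $\bar x$, and so they meet exactly two quantization cells. The corresponding output history is not a pattern. By Corollary~\ref{cor:io}, at least half of the $3\times3$ output decompositions are now inexact, however small $\varepsilon$ is.

\section{Conclusions}

The freedom to choose the sensors of an exact decentralized estimator arbitrarily has been traced to the form of the history sets. Patterns are always sufficient, and they contain non-deterministic chains as a case without variables. They are necessary under (H1) or (H2), under (R) with $X_0=X$, and for windows shorter than half the size of each odd prime block. In the remaining cases necessity can fail, and the graph criterion applies. For product shapes without a block of size four, a machine that is not pattern-decomposable is exact for at most the fraction $\kappa$ of the product decompositions, and this bound is attained.

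All results concern fusion by intersection. General fusion rules with finitely many local messages lead to undecidable design problems when sensors may miss events \cite{yin}. In the synchronous setting considered here, we leave open whether bounded Boolean combinations of patterns describe the machines that admit such a rule for every decomposition.

\end{document}
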